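# Order and chaos in the infinite-depth limit of finite-width residual networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite-width theory predicts that random residual networks with ReLU or leaky ReLU activation are ordered: the correlation between any two inputs tends to 1. We show that this prediction can fail at finite width. For leaky ReLU without biases, the critical width is 4. At widths 2 and 3, inputs align exponentially fast for every slope. At every width $n\ge4$, a sufficiently small slope makes the network chaotic: the correlation converges to a non-degenerate law, and representations keep full rank at all depths. For a fixed slope, order returns at large width, at a rate that we compute. For the standard ReLU with biases, no small parameter is needed. At every width $n\ge3$, the Jacobian of the infinite-depth network outgrows every power of the signal, and the correlation almost surely does not converge to 1. In both models, chaos comes from the layers in which almost all neurons are inactive.

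## 1 Introduction

A random network is called *ordered* if depth makes the representations of different inputs parallel, and *chaotic* if depth separates nearby inputs [2]. For residual networks (ResNets) of fixed width, Hayou [1] described the infinite-depth limit by a stochastic differential equation (SDE); see also [5]. He analysed a single input and left the dynamics of the correlation between two inputs as an open question. Existing work approaches that question from three directions.

- *Infinite width*: the correlation in a ReLU ResNet tends to 1 at a polynomial rate [3]. On bounded time intervals, the width and depth limits commute [4].
- *Finite width*: for feedforward networks, expansions in the width indicate that narrowness favours order [7, 8]. The growth rate of one input in a leaky ReLU feedforward network is computed in [9]. For ResNets, [6] compared the direction of one input, heuristically, to a Brownian motion that slows down when few neurons are active.
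- *Isotropic flows*: linear networks are exactly solvable [13]. Blocks with a wide hidden layer give rotation-invariant flows on the sphere, whose Lyapunov exponent is explicit [11, 12]. For ReLU it is negative in every dimension [10].

The network of [1] is not rotation invariant, because the activation pattern persists from one layer to the next. We show that this changes its long-time behaviour. Our contributions are as follows.

1. For leaky ReLU, the angular Lyapunov exponent is positive for some slope if and only if $n\ge4$. We compute it exactly for $n=2,3$ and asymptotically for large $n$ (Theorem 1).
2. The sign of this exponent determines the limit of the correlation, both for the SDE and for discrete networks with a small fixed residual scale (Theorem 2).
3. The ReLU network with biases is chaotic at every width $n\ge3$, in the sense of Theorem 3.

The passage from the exponent to pairs of inputs follows the strategy of Baxendale and Stroock [14] for smooth flows. The main new arguments are the two proofs of chaos, in Appendices C.2 and E.

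## 2 The infinite-depth limit

Let $n\ge2$, $0\le a<1$ and $\phi(z)=\max(z,az)$, applied coordinatewise. Consider the ResNet

$$Y_0=x,\qquad Y_l=Y_{l-1}+\sqrt h\,\big(W_l\phi(Y_{l-1})+\sigma b_l\big),\tag{1}$$

with independent entries $W_l^{ij}\sim\mathcal N(0,1/n)$ and $b_l^i\sim\mathcal N(0,1)$. We condition on the embedding layer and call $x\in\mathbb R^n\setminus\{0\}$ the input. Equation (1) is the Euler scheme of

$$dX_t=n^{-1/2}\,dW_t\,\phi(X_t)+\sigma\,dB_t,\qquad X_0=x,\tag{2}$$

where $W$ is an $n\times n$ matrix Brownian motion and $B$ is an independent Brownian motion in $\mathbb R^n$. All inputs share $W$ and $B$. For $h>0$ we also write $X_t$ for $Y_{\lfloor t/h\rfloor}$. The value $h=0$ denotes (2), and is the default.

The model of [1] has $\sigma=0$, $h=1/L$ and $t\le1$. We study $t\to\infty$, which corresponds to increasing either the weight variance in that model or the depth at fixed $h$.

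Let $D(x)=\operatorname{diag}(\phi'(x^i))$, so that $\phi(x)=D(x)x$. The Jacobian $J_t$ and the correlation $c_t$ are defined by

$$dJ_t=n^{-1/2}dW_t\,D(X_t)J_t,\quad J_0=I,\qquad c_t=\frac{X_t(x)\cdot X_t(x')}{|X_t(x)|\,|X_t(x')|}.$$

At infinite width and with $\sigma=0$, the mean-field equation is

$$\dot c=\frac{(1-a)^2}{2\pi}\Big(\sqrt{1-c^2}-c\arccos c\Big).$$

Thus $c_t\to1$. In that limit the Jacobian and the signal grow at the same exponential rate, and a bias changes neither conclusion.

When $a=\sigma=0$, the process $X$ is a time-changed Brownian motion that cannot run past its first visit to the negative orthant. It therefore converges, and there are no long-time dynamics. We treat the two usual ways of preventing this: a leak and a bias.

## 3 Leaky ReLU: a change of regime at width 4

In this section, $\sigma=0$ and $0<a<1$.

### 3.1 The angular exponent

Let $w$ be a vector not parallel to $x$. The derivative of $X_t/|X_t|$ in the direction $w$ has norm $|X_t\wedge J_tw|/|X_t|^2$, where $|y\wedge z|$ is the area spanned by $y$ and $z$. Let $(u_t,v_t)$ be the Gram–Schmidt orthonormalization of $(X_t,J_tw)$. When $n=2$, we choose the sign of $w$ so that this frame is positively oriented.

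**Proposition 1.** *The frame $(u_t,v_t)$ is a Markov process with a unique invariant law $\mu$. Set $\alpha=\mu(|D(u)u|^2)$ and $\beta=\mu(|D(u)v|^2)$. Then $\alpha^{-1}$ is the average of $|\phi|^{-2}$ over the unit sphere. Almost surely, $t^{-1}\log|X_t|\to(n-2)\alpha/(2n)$ and*

$$\frac1t\log\frac{|X_t\wedge J_tw|}{|X_t|^2}\longrightarrow\lambda_n(a):=\frac{(n-3)\beta-(n-1)\alpha}{2n}.\tag{3}$$

The proof is in Appendix B. Formula (3) has the same form as in the isotropic case [10, 11]. Here, however, $\beta$ depends on the joint law of the perturbation and the activation pattern, which is not explicit.

**Theorem 1 (Critical width).**

1. *For every $a\in(0,1)$, we have $\lambda_2(a)=-a/2$ and $\lambda_3(a)=-\alpha/3$. Both are negative.*
2. *For every $n\ge4$, there are $a_n,k_n>0$ such that*
$$\lambda_n(a)\ge k_n\,\alpha\log(1/a)>0\qquad\text{for all }0<a\le a_n.$$
3. *For every $a\in(0,1)$, we have $n\lambda_n(a)\to-(1+a^2)/2$ as $n\to\infty$.*

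The proof is in Appendix C. For a small fixed slope, the network is thus ordered at widths 2 and 3, chaotic at width 4, and ordered again at large widths.

The intuition for part 2 is as follows. When the last active neuron $i$ switches off, the network contracts $u^i$ and $v^i$ together. Inside the negative orthant, $(u^i,v^i)$ then moves like a planar Brownian motion started near the origin, so $v^i/u^i$ acquires heavy tails. When the neuron switches on again, a large ratio produces a large perturbation. This makes $\beta/\alpha$ diverge as $a\to0$, which gives a positive exponent exactly when $n>3$.

A change of regime between widths 3 and 4 is also reported in [1], for the post-activation norm on $[0,1]$. Our result concerns a different quantity and does not use that one. By Proposition 1, the norm grows exponentially at large times as soon as $n\ge3$.

### 3.2 Correlation and rank

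**Theorem 2 (Order and chaos).** *Suppose $\lambda_n(a)\neq0$. There is $h_0>0$ such that the following holds for every $h\in[0,h_0]$ and all inputs with pairwise distinct directions.*

1. *If $\lambda_n(a)<0$, then $c_t\to1$ exponentially fast, almost surely. For $h=0$, we have $t^{-1}\log(1-c_t)\to2\lambda_n(a)$ almost surely.*
2. *If $\lambda_n(a)>0$, the law of $c_t$ converges exponentially fast in total variation to a law $\pi$ that does not depend on the inputs. This law charges every open subinterval of $(0,1)$, and $\pi([1-\varepsilon,1])\le C\varepsilon^\theta$ for some $C,\theta>0$.*
3. *If $\lambda_n(a)>0$ and $h>0$, then for any $n$ such inputs,*
$$\lim_{\varepsilon\to0}\limsup_{l\to\infty}\ \mathbb P\left(\left|\det\left(\frac{Y_l(x_1)}{|Y_l(x_1)|},\dots,\frac{Y_l(x_n)}{|Y_l(x_n)|}\right)\right|\le\varepsilon\right)=0.$$

The proof is in Appendix D. The inputs in part 3 need not be linearly independent.

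## 4 ReLU with biases

**Theorem 3 (Chaos at every finite width $n\ge3$).** *Let $a=0$, $\sigma>0$ and $n\ge3$ in (2).*

1. *For every $x$ and every $w\ne0$, almost surely $|X_t|\to\infty$ and*
$$\frac{\log|J_tw|}{\log|X_t|}\longrightarrow\infty.$$
2. *There is $\delta_n>0$, depending only on $n$, such that for all $x\ne x'$, almost surely $\liminf_{t\to\infty}c_t\le1-\delta_n$.*

The proof is in Appendix E. At infinite width, both the ratio in part 1 and the correlation tend to 1.

The mechanism now involves two neurons. Near an edge of the negative orthant, they switch on and off in alternation. An approach to relative distance $e^{-N}$ has probability of order $1/N$, and it can amplify a perturbation by $e^N$. Summing over $N$ gives a divergent mean logarithmic gain.

## 5 Practical implications

**Near-collapse matters.** It is shown in [1] that an initially active ReLU network never has all its neurons switch off in finite time. Both of our proofs of chaos use only the layers that come close to this event. These layers are absent from the infinite-width limit.

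**Signals do not control gradients.** In the chaotic cases, $|J_tw|/|X_t|\to\infty$. Rescaling the layers by scalars therefore cannot keep both of order one.

**Rank collapse is not inevitable.** Theorem 2 gives networks with independent Gaussian weights and no normalization whose representations keep full rank at all depths.

**Wide networks.** For a fixed slope and large $n$, the quantity $1-c_t$ eventually decays like $\exp(-(1+a^2+o(1))t/n)$. The polynomial decay of mean-field theory is transient.

## 6 Conclusion, discussion, and limitations

We determined the long-time behaviour of the correlation in bias-free leaky ReLU ResNets whenever $\lambda_n(a)\ne0$, and found that chaos is possible exactly from width 4. We also showed that ReLU ResNets with biases are not ordered at any width $n\ge3$.

These results are asymptotic and concern initialization. The negative orthant has relative volume $2^{-n}$, so the constants in the proofs of chaos deteriorate rapidly with $n$. We do not claim that chaos is visible at common widths, slopes and depths. Theorem 3 concerns only the SDE and does not identify a limit law. The zeros of $\lambda_n$, and the behaviour at those zeros, remain open.

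# Appendix

## A Conventions and standard tools

We speed up time by $n$ and rename $h$ and $\sigma$ accordingly. Thus $dX=dW\phi(X)+\sigma dB$, the weights in (1) are standard Gaussian, and the exponent is $\Lambda=n\lambda_n(a)$. We use the following facts.

**(F1)** An elliptic diffusion with Hölder coefficients on a compact connected manifold has a continuous positive transition density. So does a smooth elliptic diffusion killed on leaving a connected open set [17].

**(F2)** Let $P$ be a Markov kernel and let $\mathcal V\ge0$ satisfy $P\mathcal V\le\vartheta\mathcal V+C$, with $\vartheta<1$. Suppose that for some $R>2C/(1-\vartheta)$, the laws $P(z,\cdot)$ with $\mathcal V(z)\le R$ dominate a common nonzero measure. Then the chain converges geometrically in total variation to a unique invariant law. If $\mathcal V=0$, the convergence is uniform [15].

**(F3)** A nonzero polynomial $f$ of degree at most 4 in Gaussian variables satisfies $\mathbb P(|f|\le\varepsilon\,\mathbb E|f|)\le C\varepsilon^{1/4}$ [16].

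**(F4)** A continuous local martingale with $d\langle Z^i,Z^j\rangle=\delta_{ij}dS$ is a Brownian motion run with clock $S$. In the clock $\int dS/|Z|^2$, the process $\log|Z|$ is a Brownian motion with drift $(n-2)/2$. In the plane, the complex logarithm of $Z$ is a planar Brownian motion in that clock [18].

## B Proof of Proposition 1

Both $X$ and $V=Jw$ solve the linear equation $dZ=dW\,D(X)Z$, so they remain linearly independent. Put $r_1=|X|$ and $r_2=|X\wedge V|/|X|$. Let $K$ be the Gram matrix of $(Du,Dv)$, so that $a^2I\preceq K\preceq I$.

An infinitesimal step maps $(u,v)$ to $(u+d\xi,v+d\eta)$, where $d\xi=dW\,Du$ and $d\eta=dW\,Dv$ have joint covariance $K\otimes I_n\,dt$. Itô's formula gives

$$\begin{aligned}
du&=(I-uu^\top)d\xi-\tfrac{n-1}2K_{11}u\,dt,\\
dv&=(I-uu^\top-vv^\top)d\eta-u\,(v\cdot d\xi)-\Big[(n-2)K_{12}u+\tfrac{K_{11}+(n-2)K_{22}}2v\Big]dt,
\end{aligned}\tag{4}$$

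$$d\log r_1=u\cdot d\xi+\tfrac{n-2}2K_{11}dt,\qquad d\log r_2=v\cdot d\eta+\tfrac{(n-3)K_{22}-K_{11}}2dt.\tag{5}$$

To check the drifts in (4), note that reflection symmetry of the noise places them in the span of $u$ and $v$. Orthonormality then determines them.

The frame is Markov by homogeneity. Its state space consists of the first two columns of matrices in $SO(n)$. We denote its generator by $\mathcal L$.

The process $u$ alone has generator $\frac12|\phi(u)|^2\Delta_S$, where $\Delta_S$ is the spherical Laplacian. By (F1), at time 1 it lies in a fixed compact subset of the open positive orthant with probability bounded below. The frames with $u$ in that orthant form a connected open set, on which $K=I$ and $\mathcal L$ is smooth and elliptic. By (F1) and (F2), there is a unique invariant law $\mu$, and

$$|\mathbb E f(u_t,v_t)-\mu(f)|\le Ce^{-ct}\|f\|_\infty\tag{6}$$

for all initial frames and bounded measurable $f$. Time averages therefore converge almost surely.

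The invariant density of $u$ is proportional to $|\phi|^{-2}$, which gives the formula for $\alpha$. The martingales in (5) are $o(t)$, and both limits follow. ∎

We also need a stability estimate. Let $|X_0|=|V_0|=1$. Let $\tilde V$ solve $d\tilde V=dW\tilde D\tilde V$, or its Euler scheme with step $h$, where $\tilde V_0=V_0$, the process $\tilde D$ is adapted, and $\|\tilde D\|\le1$. Itô's isometry, the bound $\sup_{t\le T}\mathbb E|V_t|^4\le C_T$ and Gronwall's lemma give

$$\mathbb E|\tilde V_T-V_T|^2\le C_T\Big(h+\int_0^T\mathbb P\big(\tilde D_t\ne D(X_t)\big)^{1/2}dt\Big).\tag{7}$$

For $t>0$, (F1) and (5) show that $\mathbb P(\min_i|X_t^i|\le\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $X_0$. Hence any approximation converging to $X_t$ in probability, uniformly in $X_0$, has the same signs as $X_t$ with probability tending uniformly to 1.

## C Proof of Theorem 1

### C.1 Widths 2 and 3

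The case $n=3$ is immediate from (3). For $n=2$, we have $\alpha+\beta=\mu(\operatorname{Tr}D^2)$. The integrals of $|\phi|^{-2}$ over the four quarter circles are proportional to $1,a^{-1},a^{-2},a^{-1}$. The corresponding traces are $2,\,1+a^2,\,2a^2,\,1+a^2$. Thus $\alpha+\beta=2a$ and $\lambda_2=-a/2$. ∎

### C.2 Small slopes

Constants in this subsection depend only on $n$. We prove that

$$r:=\frac{\alpha+\beta}{\alpha}\ge c\log\frac1a.\tag{8}$$

Part 2 then follows from (3).

Run the frame in stationarity. Write $z=(p,q)=(u^1,v^1)$ and $\kappa=\operatorname{Tr}K$, so that $\mu(\kappa)=r\alpha$. By (4), all coefficients of $\mathcal L$ are $O(\kappa)$, and those involving only $u$ are $O(K_{11})$. The covariance rate of $z$ is $K+O(\kappa|z|^2)$.

Let $\ell$ be the local time of $p$ at 0, and set $\nu(f)=\mathbb E\int_0^1f\,d\ell$. For smooth $f$, Tanaka's formula gives $d(p^+f)=\mathbf 1_{p>0}\,d(pf)+\frac12f\,d\ell$. Using stationarity and $\mu(\mathcal L(pf))=0$, we obtain

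$$\nu(f)=-2\mu\big(\mathbf 1_{p>0}\,\mathcal L(pf)\big)=2\mu\big(\mathbf 1_{p<0}\,\mathcal L(pf)\big).\tag{9}$$

Fix a smooth function $\chi(u)\ge0$ supported in $\{u^j<0\text{ for all }j\ge2\}$ and not identically zero on $\{p=0\}$. Let $du$ be the uniform law on the sphere. By (9) and the divergence theorem,

$$\nu(\chi)=\alpha\int_{p<0}\Delta_S(p\chi)\,du=c\alpha,\qquad c>0.\tag{10}$$

*Step 1: $z$ is rarely small.* Let $F=(|z|^2+\delta^2)^{1/2}$ with $0<\delta\le1$. Its Hessian in $z$ is nonnegative, with trace at least $1/F$ and norm at most $1/F$. Since $K\succeq a^2I$, we have $\mathcal LF\ge a^2/(2F)-C\kappa$. Integrating against $\mu$ gives

$$a^2\mu(1/F)\le Cr\alpha.\tag{11}$$

*Step 2: the inactive side.* On $\{p<0\}\cap\operatorname{supp}\chi$, all coordinates of $u$ are negative, so $\kappa=2a^2$. The first and second derivatives of $p\chi\log F$ are bounded by $C/F$. The second expression in (9), together with (11), gives

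$$\nu\big(\chi\log(1/F)\big)\le Ca^2\mu(1/F)\le Cr\alpha.\tag{12}$$

*Step 3: the active side.* Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. Put $H=p\,\psi(p/a)$ and $g=\chi q^2$. On $\{0<p<a\}\cap\operatorname{supp}\chi$,

$$K=a^2I+(1-a^2)zz^\top,\qquad K_{11}\le2a^2,\qquad q^2\le\kappa.$$

We have $|H|\le Ca$, $|H'|\le C$, $|H''|\le C/a$ and $|\nabla g|\le C|q|$. On this set, therefore,

$$|H\mathcal Lg|\le Ca\kappa,\qquad|g\mathcal LH|\le Cq^2K_{11}/a\le Ca\kappa,$$

$$\big|d\langle H,g\rangle/dt\big|\le C\sqrt{K_{11}\kappa}\,|q|\le Ca\kappa.$$

Apply the first expression in (9) to $f=g\,\psi(p/a)$. Since $\nu$ is carried by $\{p=0\}$,

$$\nu(\chi q^2)\le Car\alpha.\tag{13}$$

*Step 4: conclusion.* Apply Jensen's inequality under the probability measure $\chi\nu/\nu(\chi)$. By (10), (12) and (13),

$$-\tfrac12\log(Car+\delta^2)\le Cr.$$

Letting $\delta\to0$ gives $\log(1/a)\le2Cr+\log(Cr)\le3Cr$, which is (8). ∎

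### C.3 Large widths

*Step 1: $\mu$ is close to the uniform law.* We show that for large $n$, the law $\mu$ has a density $\rho$ with respect to Haar measure, with

$$\|\rho-1\|_2\le Ca^{-2}n^{-1/2},\tag{14}$$

where $C$ is absolute.

Complete the frame to a matrix $(o_1,\dots,o_n)\in SO(n)$. Let $R_{ij}$ be the vector field with $R_{ij}o_i=o_j$ and $R_{ij}o_j=-o_i$ that fixes the other columns. These fields are antisymmetric in $L^2$. Comparing drifts and covariances with (4) gives

$$2\mathcal L=K_{11}\sum_{j\ge2}R_{1j}^2+2K_{12}\sum_{j\ge3}R_{1j}R_{2j}+K_{22}\sum_{j\ge3}R_{2j}^2.$$

Write $|\nabla f|^2=\sum_{i<j}(R_{ij}f)^2$. The spectral gap of $-\sum_{i<j}R_{ij}^2$ on $SO(n)$ is $n-1$.

First replace $D(u)$, in the equations for both $X$ and $V$, by $D_\varepsilon(u)=\operatorname{diag}(\omega(u^i/\varepsilon))$. Here $\omega$ is smooth and nondecreasing, with $\omega'\le1$, equal to $a$ on $(-\infty,-1]$ and to 1 on $[1,\infty)$. The frame is then a smooth elliptic diffusion, with a smooth invariant density $\rho_\varepsilon$.

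Integrate by parts once in $\int\rho_\varepsilon\mathcal L\rho_\varepsilon=0$. The only derivatives of $K$ that appear are the vectors

$$(R_{1j}K_{11})_{j\ge2},\qquad(R_{1j}K_{12})_{j\ge3},\qquad(R_{2j}K_{22})_{j\ge3}.$$

Their norms are bounded by an absolute constant. For the first two, this holds because $y\omega'(y)$ is bounded. The third involves no derivative in $u$. Therefore $a^2\|\nabla\rho_\varepsilon\|_2\le C\|\rho_\varepsilon\|_2$, and the spectral gap gives (14) for $\rho_\varepsilon$ when $n$ is large.

Since $|D_\varepsilon(u)u-\phi(u)|\le\sqrt n\,\varepsilon$, the smoothed signal converges to $X_t$ in $L^2$ as $\varepsilon\to0$. By (7) and the remark after it, the smoothed frame converges at each fixed time, uniformly in the initial frame. With (6), this shows that the invariant laws converge weakly to $\mu$. The bound (14) passes to the limit.

*Step 2: odd statistics.* Let $f,g:\mathbb R^2\to\mathbb R$ be odd, almost everywhere continuous and of polynomial growth. Set $[f]=n^{-1}\sum_if(\sqrt n\,u^i,\sqrt n\,v^i)$. Let $\langle\cdot,\cdot\rangle$ be the standard Gaussian inner product on $\mathbb R^2$.

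Haar measure on frames is invariant under changing the sign of any pair $(u^i,v^i)$. Under this measure, $[f]$ therefore has mean zero and $L^4$ norm $O(n^{-1/2})$, and $n\mathbb E([f][g])\to\langle f,g\rangle$. By (14) and Cauchy–Schwarz,

$$\limsup_n n|\mu([f])|\le Ca^{-2}\langle f,f\rangle^{1/2},\qquad n\mu([f][g])\to\langle f,g\rangle.\tag{15}$$

*Step 3: the correction of order $1/n$.* Let $(p,q)$ now denote the variables of $\mathbb R^2$. Put $s=\operatorname{sgn}p$ and $m_\pm=(1\pm a^2)/2$. Then

$$K_{11}=m_++m_-[sp^2],\qquad K_{12}=m_-[spq],\qquad K_{22}=m_++m_-[sq^2].$$

Define $\mathcal A_1=(\partial_p-p)\partial_p$, $\mathcal A_\times=(\partial_p-p)\partial_q$ and $\mathcal A_2=(\partial_q-q)\partial_q$. For an odd polynomial $f$, (4) gives

$$2\mathcal L[f]=n\big(K_{11}[\mathcal A_1f]+2K_{12}[\mathcal A_\times f]+K_{22}[\mathcal A_2f]\big)+\sum_{i,j}K_{ij}[f_{ij}],$$

where the $f_{ij}$ are odd polynomials independent of $n$. Write $\Phi(f)=\lim_n n\mu([f])$ when the limit exists. Integrating against $\mu$ and using (15),

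$$\Phi\big(-(\mathcal A_1+\mathcal A_2)f\big)=m\big(\langle sp^2,\mathcal A_1f\rangle+2\langle spq,\mathcal A_\times f\rangle+\langle sq^2,\mathcal A_2f\rangle\big),$$

where $m=m_-/m_+$.

Let $H_k$, with $k$ odd, be the orthonormal Hermite polynomials in $p$, and set $s_k=\langle s,H_k\rangle$. Taking $f=H_k$ and $f=H_k\,(q^2-1)$ gives

$$\Phi(H_k)=-m\langle sp^2,H_k\rangle,\qquad\Phi\big(H_k\,(q^2-1)\big)=-\frac{8ms_k}{k+2}.$$

The first bound in (15) allows us to sum Hermite expansions. Thus $\Phi(sp^2)=-3m$ and $\Phi(s)=-m$. The identity $\sum_ks_k^2y^k=\frac2\pi\arcsin y$ gives

$$\Phi\big(s(q^2-1)\big)=-8m\int_0^1\frac2\pi\,y\arcsin y\,dy=-2m.$$

Hence $\Phi(sq^2)=-3m=\Phi(sp^2)$. So $n(\beta-\alpha)\to0$ and $\alpha\to m_+$. Finally,

$$n\lambda_n=\tfrac12(n-3)(\beta-\alpha)-\alpha\longrightarrow-m_+.\qquad∎$$

## D Proof of Theorem 2

Constants may now depend on $n$ and $a$. By homogeneity, the directions of finitely many inputs form a Feller Markov process. For two inputs, let $d_t$ be the distance between their directions, so that $d_t^2=2(1-c_t)$.

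### D.1 Three lemmas

**Lemma 1.** *For $h\in[0,1]$ and $|\gamma|\le1/8$, we have $\mathbb E(d_t/d_0)^\gamma\le e^{Ct}$.*

*Proof.* For $h=0$, the equation for $u$ in (4) has Lipschitz coefficients. Hence $\log d_t$ has bounded drift and volatility.

For $h>0$, it suffices to treat one layer. Let $G=\sqrt hW_1$, and let $Y=u+G\phi(u)$ and $Y'=u'+G\phi(u')$ for unit vectors $u\ne u'$. On $\{\|G\|\le c\}$, Taylor's formula and the Lipschitz property of $\phi$ give

$$(d_h/d_0)^\gamma=1+(\text{a linear function of }G)+O(\|G\|^2),$$

uniformly in $u,u'$. This event is symmetric, so it contributes at most $1+Ch$. Its complement has probability at most $Ce^{-c/h}$. By Cauchy–Schwarz, it remains to show that $\mathbb E(d_h/d_0)^{\pm1/4}\le C/h$.

For the positive power, use $d_h\le2(1+\|G\|)d_0/|Y|$ and $\mathbb E|u\cdot Y|^{-1/2}\le C$.

For the negative power, use $d_h\ge|Y\wedge Y'|/(1+\|G\|)^2$. Orthogonality of Gaussian chaoses gives

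$$\mathbb E|Y\wedge Y'|^2\ge|u\wedge u'|^2+\mathbb E|G\phi(u)\wedge u'+u\wedge G\phi(u')|^2\ge ch\,d_0^2.$$

For the last inequality, the first term suffices away from $u'=-u$. The second term is $h$ times a continuous function that equals $(n-1)(1-a)^2$ at $u'=-u$. Now (F3) gives $\mathbb E|Y\wedge Y'|^{-1/3}\le C(hd_0^2)^{-1/6}$, and Hölder's inequality concludes. ∎

**Lemma 2.** *There is $C_*$ such that, for every $T$, some $\delta>0$ satisfies*

$$|\mathbb E\log(d_T/d_0)-\Lambda T|\le C_*\qquad\text{whenever }h,d_0\le\delta.$$

*Proof.* Take the inputs to be $u$ and $u+\varepsilon v$, with $(u,v)$ orthonormal. The difference of the two solutions, divided by $\varepsilon$, is a process $\tilde V$ as in (7). Its matrix $\tilde D$ consists of divided differences of $\phi$.

As $(h,\varepsilon)\to0$, both solutions converge in $L^2$ to the solution of (2) started at $u$. Thus $\tilde V_T\to V_T$ uniformly in $(u,v)$. It follows that $\log(d_T/d_0)-\log(r_2/r_1)(T)\to0$ in probability, uniformly. Lemma 1 and (5) give uniform integrability. By (5) and (6), $\mathbb E\log(r_2/r_1)(T)=\Lambda T+O(1)$. ∎

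Let $\mathcal G$ be the group generated by the flows of $\dot y=A\phi(y)$, for $A\in\mathbb R^{n\times n}$. Its elements are positively homogeneous bijections.

**Lemma 3.** *Let $x_1,\dots,x_k$, with $k\le n$, have distinct directions. Some $g\in\mathcal G$ maps them to linearly independent vectors with positive coordinates. For every $h\ge0$ and every neighbourhood of $(gx_1,\dots,gx_k)$, there is a time at which the network lies in that neighbourhood with positive probability.*

*Proof.* The group contains the shears $y^i\mapsto y^i+c\phi(y^j)$ for $i\ne j$. It also contains the map that multiplies $y^j$ by $e$ when positive and by $e^a$ when negative. Since $0<a<1$, conjugating and composing these maps produces every shear $y^i\mapsto y^i+cy^j+c'|y^j|$. So $\mathcal G$ contains $SL_n(\mathbb R)$ and every map $y\mapsto y+b\,|w\cdot y|$ with $b\perp w$.

Use a linear map to make all first coordinates nonzero. Add a large multiple of $|y^1|$ to the other coordinates, and then a large multiple of $y^2$ to $y^1$. All points are now in the open positive orthant, and hence pairwise non-parallel.

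Suppose they satisfy a nontrivial relation $\sum c_ix_i=0$, and let $E\ne\mathbb R^n$ be their span. The function $w\mapsto\sum c_i|w\cdot x_i|$ has a kink, so it is nonzero at some $w\in E$. For a small nonzero $b\perp E$, the map $y\mapsto y+b|w\cdot y|$ raises the rank and preserves positivity. Repeating this gives $g$.

For $h>0$, approximate the flows that make up $g$ by Euler steps, and use the full support of Gaussian matrices. For $h=0$, let $g$ be the time-one map of a piecewise constant control $A(\cdot)$. By Girsanov's theorem, adding the drift $\varepsilon^{-1}A(t/\varepsilon)$ to $W$ on $[0,\varepsilon]$ preserves null sets. With this drift, $X_\varepsilon(x_i)\to gx_i$ in probability as $\varepsilon\to0$. ∎

### D.2 Conclusion of the proof

Let $\mathcal O$ be the set of pairs of distinct unit vectors with positive coordinates. It is connected for $n\ge3$. For $n=2$, each of its two components contains arbitrarily close pairs. The network is linear on $\mathcal O$, so on each component its transition kernel dominates a continuous positive density. This follows from (F1) for $h=0$, and from non-degeneracy of the Gaussian step for $h>0$.

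Choose $T$ with $|\Lambda|T\ge C_*+1$. Take $\delta$ from Lemma 2 and set $h_0=\min(\delta,T,1)$. Let $P$ be the kernel of the pair over time $T$, meaning $\lfloor T/h\rfloor$ layers when $h>0$. Use Lemmas 1 and 2 with the inequality $e^y\le1+y+y^2e^{|y|}$. For a small $\gamma$ with $\gamma\Lambda<0$, we get $\vartheta<1$ such that

$$Pd^\gamma\le\vartheta d^\gamma\quad\text{on }\{d\le\delta\}.\tag{16}$$

*Part 1.* Here $\gamma>0$. Along the chain $P$, the sequence $\vartheta^{-j}d^\gamma$, stopped when $d>\delta$, is a supermartingale. From $\{d^\gamma<\delta^\gamma/2\}$ it is never stopped with probability at least $1/2$, and in that case $d\to0$ geometrically.

By Lemma 3 and the density on $\mathcal O$, every pair reaches this open set with positive probability. Lower semicontinuity and compactness bound that probability below. Geometric convergence is a shift-invariant event, so Lévy's zero–one law gives it probability one. Lemma 1 (or the bounded coefficients of $\log d_t$ when $h=0$) and Borel–Cantelli control intermediate times.

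For $h=0$, apply Lemma 2 with an arbitrary $T$, together with the martingale law of large numbers. All limit points of $t^{-1}\log d_t$ lie within $C_*/T$ of $\Lambda$. Let $T\to\infty$.

*Part 2.* Here $\gamma<0$ and $n\ge4$. By (16) and Lemma 1, the function $\mathcal V=d^\gamma$ satisfies $P^k\mathcal V\le\vartheta^k\mathcal V+C$, with $C$ independent of $k$. Its sublevel sets are compact.

Exhaust $\mathcal O$ by increasing relatively compact open sets $\mathcal O_k$. The sets $\{P^k(\cdot,\mathcal O_k)>0\}$ are open and increasing, and by Lemma 3 they cover all distinct pairs. On any given sublevel set, some $P^k(\cdot,\mathcal O_k)$ is therefore bounded below. One more step gives the minorization in (F2) for $P^{k+1}$.

By uniqueness, the resulting invariant law is invariant at all times, so convergence holds at all times. This law integrates $d^\gamma$, which gives the tail bound. It charges $\mathcal O$, hence every nonempty open subset of $\mathcal O$. On $\mathcal O$ the correlation takes every value in $(0,1)$.

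*Part 3.* The bound $\sup_t\mathbb Ed_t^\gamma<\infty$ for each pair makes the laws of the $n$ directions tight in the space of distinct $n$-tuples. Let $\Omega$ be the set of their limit points. Let $\mathcal S$ be the closed set of linearly dependent tuples, and put $m_*=\sup_{\Pi\in\Omega}\Pi(\mathcal S)$.

The complement of $\mathcal S$ is absorbing, because the determinant after one layer is a polynomial in the weights that is nonzero at 0. Fix $\varepsilon>0$ and a compact set of mass at least $1-\varepsilon$ under every $\Pi\in\Omega$. By Lemma 3 and compactness, there are $l$ and $c>0$ such that, from this set, the chain is outside $\mathcal S$ after $l$ layers with probability at least $c$.

By tightness and the Feller property, every $\Pi\in\Omega$ is the image under $l$ layers of some $\Pi'\in\Omega$. Therefore $m_*\le(1-c)m_*+c\varepsilon$, that is, $m_*\le\varepsilon$. So no limit point charges $\{\det=0\}$, which proves the claim. ∎

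## E Proof of Theorem 3

Let $\Delta_t$ be either $J_tw$ or $X_t(x')-X_t(x)$. In both cases $(X,\Delta)$ is strong Markov and $d\Delta=dW\tilde D\Delta$. Here $\tilde D$ is diagonal with entries in $[0,1]$, and

$$\tilde D^{ii}=\mathbf 1\{X^i>0\}\qquad\text{whenever }|X^i|>|\Delta|.\tag{17}$$

Fact (F4) applies to both $X$ and $\Delta$. The clock of $X$ is $S_t=\int_0^t(|\phi(X)|^2+\sigma^2)$, which tends to infinity, so $|X_t|\to\infty$. Put $A_t=\int_0^tdS/|X|^2$, and let $\tau_j$ be the time at which $A=j$. Since $n\ge3$, the process $1/|\Delta|$ is a supermartingale, so

$$\mathbb P\big(\inf_t|\Delta_t|\le e^{-y}|\Delta_0|\big)\le e^{-y}.\tag{18}$$

### E.1 The mean gain diverges

**Lemma 4.** *Let $G=\sup_{t\le\tau_1}\log(|\Delta_t|/|\Delta_0|)$. For every $C_0>0$ there are $M,\varepsilon>0$, depending only on $n$ and $C_0$, such that $\mathbb E\min(G,M)\ge C_0$ whenever $\sigma+|\Delta_0|\le\varepsilon|X_0|$.*

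*Proof.* Rescale $X$, $\Delta$ and $\sigma$ so that $|X_0|=1$. Put $\hat X=X^1+iX^2$ and $\hat\Delta=\Delta^1+i\Delta^2$. After relabelling the coordinates, $|\hat\Delta_0|\ge|\Delta_0|/\sqrt n$. Write $\hat\Delta=\hat\Delta_0e^{Q+i\Psi}$, so that $(Q,\Psi)$ is a time-changed planar Brownian motion. Let $\zeta$ be the first time at which $|\Delta|=e^M|\Delta_0|$.

Suppose that $\mathbb E\min(G,M)<C_0$. We find $c'>0$ and $N_0$, depending only on $n$ and $C_0$, such that

$$\mathbb P(G\ge N)\ge c'/N\qquad\text{for all integers }N_0\le N\le M,\tag{19}$$

provided $\varepsilon$ is small enough given $M$. Summing over $N$ gives a contradiction for large $M$. Below, $o(1)$ refers to $\varepsilon\to0$ with all other parameters fixed.

*Step 1: reaching an edge.* Let $T$ be the first time at which $|\hat X|=e^{-N}$ and $X^j\le-2$ for all $j\ge3$. We claim that $\mathbb P(A_T\le1/2)\ge c_1/N$.

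With probability bounded below, $X$ comes within $1/4$ of $(1,0,-3,\dots,-3)$ before $A=1/4$. During the next unit of the clock $S$, its last $n-2$ coordinates stay below $-2$ with probability bounded below. On that event, $A$ gains at most $1/4$. Independently, the planar Brownian motion $\hat X$ hits the circle of radius $e^{-N}$ during this unit with probability at least $c/N$. This proves the claim.

Until $\min(\tau_1,\zeta)$, we have $Q\le\min(G,M)+\log n$. By optional stopping, $Q$ reaches $-\Gamma N$ before that time with probability at most $(C_0+\log n)/(\Gamma N)$. Take $\Gamma=2(C_0+\log n)/c_1$. Then, with probability at least $c_1/(2N)$, we have $A_T\le1/2$ and one of the following:

- $\zeta\le T$, in which case $G\ge M\ge N$;
- $T<\zeta$ and $Q_T>-\Gamma N$.

We condition on the past at time $T$ in the second case. It suffices to bound the conditional probability of $\{G\ge N\}$ below by a constant depending only on $n$ and $C_0$. All estimates below are uniform in the conditioning.

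*Step 2: staying near the edge.* For $t\ge T$, write $\hat X=e^{-N+\Xi+i\Theta}$. In the clock $s=\int_T^tdS/|\hat X|^2$, the pair $(\Xi,\Theta)$ is a planar Brownian motion.

Let $R\ge1$ be a constant, chosen in Step 4 in terms of $\Gamma$. Use Girsanov's theorem to define a law $\tilde{\mathbb P}$ under which $\Xi$ has drift $-\frac{60}N\mathbf 1\{\tilde D=0\}$ for $s\le RN^2$. The density has second moment at most $e^{3600R}$, so

$$\tilde{\mathbb P}(E)^2\le e^{3600R}\,\mathbb P(E)\quad\text{for every event }E.\tag{20}$$

The drift acts only while $\Delta$ is frozen. Hence $(Q,\Psi)$ remains a time-changed planar Brownian motion under $\tilde{\mathbb P}$. The processes $\Theta,X^3,\dots,X^n$ are orthogonal to $\Xi$, so they acquire no drift either.

Let $\omega$ be the first time after $T$ at which one of the following occurs:

$$\text{(a) }s=RN^2,\qquad\text{(b) }t=\zeta,\qquad\text{(c) }\max_{j\ge3}X^j=-1,\qquad\text{(d) }\Xi=N/2.$$

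On $[T,\omega]$, we have $|X|\ge1$ and $|\Delta|\le e^M\varepsilon$, and $S$ gains at most $RN^2e^{-N}$. For large $N$, it follows that $\omega<\tau_1$ and that (c) has $\tilde{\mathbb P}$-probability at most $0.01$.

With probability $1-o(1)$ under both laws, $|\hat X|\ge2\varepsilon^{1/4}$ for all $s\le RN^2$. On this event and before $\omega$, (17) gives $\tilde D=0$ whenever $\Theta\in I=[7\pi/6,4\pi/3]+2\pi\mathbb Z$. Therefore

$$\Xi_s\le\tilde B_s-\frac{60}N\int_0^s\mathbf 1_I(\Theta),$$

where $\tilde B$ is a $\tilde{\mathbb P}$-Brownian motion. The set $I$ occupies one twelfth of the circle. After dividing time by $N^2$ and space by $N$, the right side therefore converges to a Brownian motion with drift $-5$. That process reaches $1/2$ with probability $e^{-5}<0.01$. For large $N$, (d) thus has $\tilde{\mathbb P}$-probability at most $0.01+o(1)$.

*Step 3: alternation turns the perturbation.* For $i=1,2$, let $\mathcal Q_i$ be the quadrant in which $X^i$ is the only positive coordinate of $\hat X$. A *trial of type $i$* starts when $\hat X$ reaches the bisector of $\mathcal Q_i$ and ends when it leaves $\mathcal Q_i$. It *succeeds* if it ends on $\{X^i=0\}$. Run successive trials, changing type after each success.

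The trials depend only on $\Theta$. By the law of large numbers, for large $N$ there are at least $c_2RN^2$ successes before $s=RN^2$ with $\tilde{\mathbb P}$-probability at least $0.99$. Here $c_2>0$ is absolute. The total number of trials is tight as $\varepsilon\to0$.

We claim that, with probability $1-o(1)$, every successful trial of type $i$ completed before $\omega$ contains a time at which

$$|\Delta^i|\le|\hat\Delta|/4.\tag{21}$$

By (20), it suffices to prove this under $\mathbb P$. During such a trial, $X^i$ is the only positive coordinate of $X$, so $d\langle X^i\rangle=((X^i)^2+\sigma^2)dt$. While $X^i\ge\sqrt\varepsilon$, the drift and volatility of $\log X^i$ are therefore bounded by 2. On the event from Step 2, the trial starts from $X^i\ge\varepsilon^{1/4}$. For any fixed $t_0$, except with probability $o(1)$, it cannot succeed without first spending time $t_0$ in $\{X^i\ge\sqrt\varepsilon\}$. There $\tilde D^{ii}=1$ by (17), so

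$$t_0\min_{\text{trial}}\frac{|\Delta^i|^2}{|\Delta|^2}\le\int_T^\zeta\frac{|\tilde D\Delta|^2}{|\Delta|^2}\,dt.$$

The right side is tight. Indeed, by (F4), it is at most the time a Brownian motion with positive drift takes to rise by $M+\Gamma N+\log n$. The quantity $\sup_{[T,\zeta]}|\Delta|/|\hat\Delta|$ is also tight, because on this interval $Q$ is a local martingale that starts above $-\Gamma N$ and stays below $M+\log n$. Since $t_0$ is arbitrary, (21) follows.

*Step 4: turning forces growth.* Suppose $\omega$ occurs through (a) and the events of Step 3 hold. By (21), the argument of $\hat\Delta$ comes within $\pi/8$ of the two coordinate axes in alternation. So $\Psi$ oscillates by at least $\pi/4$ on each of at least $c_2RN^2-1$ disjoint intervals.

Apply the law of large numbers to the successive times at which a Brownian motion moves by $\pi/8$. For large $N$, except with $\tilde{\mathbb P}$-probability $0.01$, these oscillations require the clock of $(Q,\Psi)$ to advance by at least $c_3RN^2$. Here $c_3>0$ is absolute.

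Choose $R$ so that a Brownian motion reaches $\Gamma+2$ before time $c_3R$ with probability at least $0.99$. Collecting the exceptional events, with $\tilde{\mathbb P}$-probability at least $0.95-o(1)$, either (b) occurs or $Q$ reaches $2N$ by time $\omega$. Both imply $G\ge N$ when $N\ge\log n$. By (20), the conditional $\mathbb P$-probability of $\{G\ge N\}$ is at least $\frac14e^{-3600R}$.

This proves (19). The constants were chosen in the order $\Gamma,R,N_0,M,\varepsilon$. ∎

### E.2 Conclusion of the proof

Let $g_j$ be the increment of $\log(|\Delta|/|X|)$ over $[\tau_j,\tau_{j+1}]$. By (18) and (F4), the negative parts of the $g_j$ have uniformly bounded conditional second moments. Applying (18) at the first time $|\Delta|$ gains a factor $e^y$ gives

$$\mathbb P\big(|\Delta_{\tau_1}|\ge e^{y-1}|\Delta_0|\big)\ge\tfrac12\mathbb P(G\ge y).$$

Hence $\mathbb E\min(g_0,M)\ge\frac12\mathbb E\min(G,M)-C$, with $C$ depending only on $n$.

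Now apply Lemma 4 and the martingale law of large numbers to $\min(g_j,M)$. For every $C_1$ there is $\varepsilon>0$ such that, almost surely,

$$\sigma+|\Delta_{\tau_j}|\le\varepsilon|X_{\tau_j}|\ \text{ for all large }j\quad\Longrightarrow\quad\liminf_j\frac1j\log\frac{|\Delta_{\tau_j}|}{|X_{\tau_j}|}\ge C_1.\tag{22}$$

*Part 1.* The equation for $\Delta=Jw$ is linear, so Lemma 4 applies whatever the size of $\Delta$. The term $|\Delta_{\tau_j}|$ can then be dropped from the hypothesis of (22), and what remains holds because $|X|\to\infty$. Thus $j^{-1}\log|\Delta_{\tau_j}|\to\infty$. By (18) and Borel–Cantelli, the same holds with $\inf_{t\ge\tau_j}|\Delta_t|$ in place of $|\Delta_{\tau_j}|$. Since $\log|X_t|\sim\frac{n-2}2A_t$, part 1 follows.

*Part 2.* Take $C_1=1$, so that $\varepsilon$ depends only on $n$. The conclusion of (22) contradicts its hypothesis. Hence, almost surely, $|\Delta_{\tau_j}|\ge\frac\varepsilon2|X_{\tau_j}|$ for infinitely many $j$.

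At such a time, rescale so that $|X|=1$. Let $\mathcal B$ be the ball of radius $1/2$ around $(-1,\dots,-1)$. With probability at least $c$, the process $X$ enters the concentric ball of radius $1/8$ before $A$ gains $1/2$. By (18), with probability at least $c/2$ this happens and the value $\Delta_*$ of $\Delta$ at entry satisfies $|\Delta_*|\ge c\varepsilon/4$. With conditional probability bounded below, $X$ then moves inside $\mathcal B$, before $\tau_{j+1}$, to a point at distance at least $1/4$ from the line $\mathbb R\Delta_*$.

If $X+\Delta$ is outside the open negative orthant at some moment of this move, its angle with $X\in\mathcal B$ is bounded below at that moment. Otherwise $\Delta$ stays equal to $\Delta_*$. The sine of the final angle is then

$$\frac{|X\wedge\Delta_*|}{|X|\,|X+\Delta_*|}\ge\frac{|\Delta_*|}{4|X|\,(|X|+|\Delta_*|)},$$

which is again bounded below. All these bounds depend only on $n$. The conditional Borel–Cantelli lemma gives $c_t\le1-\delta_n$ at arbitrarily large times, almost surely. ∎
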